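# The critical dimension of continuous approximations of binary neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic binary neural networks can be trained through continuous surrogates, whose weights are means of $\pm1$ variables and so lie in $[-1,1]$. Stamatescu et al. used mean field theory to ask which surrogates can be initialised at criticality with independent weight means. We study this question over all initialisations, for fully connected networks of width $N$ with Gaussian neuron noise of variance $\alpha^2\ge0$.

For the deterministic surrogate, the largest number of directions in which the input–output Jacobian can be critical is $(\rho_\alpha+o(1))N$, where $\rho_\alpha=2/(\pi(1+\alpha^2))$. The upper bound holds at finite width and depth, for all weights, biases and inputs. It is attained by a random block Hadamard initialisation. We prove the infinite-width equations for this initialisation, and show that they have a critical point exactly when its relative rank is at most $\rho_\alpha$. The equations for independent means are the full rank case and have no critical point, which corrects the earlier claim.

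For the local reparameterisation surrogate with noisy binary neurons, the same initialisation approaches criticality as the relative rank tends to zero. At fixed depth at least two, with biases bounded by $e^N$, this surrogate can transmit $d\le N$ Gaussian coordinates with vanishing error if and only if $d=o(N)$.

## 1 Introduction

Networks with binary weights and neurons are cheap to store and evaluate, but they have no useful gradient. One remedy is to make the binary variables random and to optimise their means. Approximating each pre-activation by a Gaussian then gives a differentiable surrogate. Integrating the Gaussian out leads to the deterministic surrogate (Soudry et al., 2014). Sampling it leads to the surrogate based on the local reparameterisation trick, or LRT (Shayer et al., 2018; Peters & Welling, 2018).

Signals and gradients in a deep network grow or decay exponentially unless the initialisation is critical (Poole et al., 2016; Schoenholz et al., 2017). A standard network is brought to criticality by rescaling its weights. For a surrogate this can be impossible, because the means cannot exceed one in modulus.

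Stamatescu et al. (2020) derived mean field equations for surrogates with independent centred means, and made three claims. The first is that the deterministic surrogate has critical points, all close to $(\sigma_b^2,\sigma_m^2)=(0,1)$, where $\sigma_b^2$ and $\sigma_m^2$ are the variances of the biases and of the means. The second is that the LRT surrogate with binary neurons has none. The third is that the LRT surrogate with tanh neurons has only the point $(0,1)$.

Blumenfeld et al. (2019) showed that, for sign networks with independent Gaussian weights, the slope of the correlation map at its stable fixed point is at most $2/\pi$. Nait Saada & Tanner (2023) studied continuous networks with independently drawn low-rank layers, and found that the rank only rescales the critical curve. Saxe et al. (2014) used aligned singular vectors and orthogonal weights in deep linear networks. These works leave open what a surrogate can achieve when its means are bounded but otherwise arbitrary.

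This paper makes two contributions. The first is an initialisation of relative rank $\rho$ in which each layer reads the subspace that the previous layer writes, together with a proof of its mean field equations. Its means are $\pm\sigma_m$ and pairwise independent, yet the equations acquire a new term. The second is a pair of converse bounds that assume no distribution for the parameters. For layers of equal width and Gaussian neuron noise, the results are as follows.

- At infinite width, the deterministic surrogate with our initialisation has a critical point if and only if $\rho\le\rho_\alpha$. Below the threshold it has a whole critical arc (Theorem 2). At the zero-bias end of the arc, input correlations remain recoverable at infinite depth (Theorem 3).
- No initialisation of the deterministic surrogate is critical in more than $\rho_\alpha N+O(1)$ directions, and $(\rho_\alpha-o(1))N$ directions are attained (Theorem 4). This is our main result. For sign neurons the fraction is $2/\pi$.
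- For the LRT surrogate with noisy binary neurons, the infinite-width correlation map of our initialisation tends to the identity as $\rho\to0$ (Theorem 5). Over all initialisations with biases at most $e^N$, accurate transmission to a fixed depth $L\ge2$ is possible exactly for $o(N)$ dimensions (Theorem 6).
- For the LRT surrogate with tanh neurons, every bias variance is critical for a suitable $\rho$, at infinite width (Theorem 7).

**Paper outline:** Section 2 defines the surrogates and the initialisation. Section 3 gives the signal propagation equations and then treats criticality, first for the deterministic surrogate and then for the LRT surrogates. Section 4 discusses the results. The longer proofs are in the appendices.

## 2 Binary network surrogates and their initialisation

### 2.1 Surrogate networks

Every layer has width $N$. The binary weights of layer $\ell$ have means $M^\ell\in[-1,1]^{N\times N}$, and the biases are $b^\ell\in\mathbb R^N$. A binary neuron outputs the sign of its field plus an independent $\mathcal N(0,\alpha^2)$ noise, so $\alpha=0$ gives sign neurons. The input $x^0\in(-1,1)^N$ is treated as a vector of neuron means, so that all layers have the same form.

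The mean and variance of the field are
$$
\bar h^\ell=\frac{M^\ell x^{\ell-1}}{\sqrt N}+b^\ell,\qquad
\Sigma_i^\ell=\frac1N\sum_j\bigl(1-(M^\ell_{ij}x^{\ell-1}_j)^2\bigr).
$$
Let $\varphi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Let $\xi_i^\ell$ be standard Gaussians, independent across neurons, layers and inputs. The three surrogates are these.

**Deterministic surrogate (D),** for $\alpha\ge0$:
$$
h_i^\ell=\bar h_i^\ell\big/\sqrt{\alpha^2+\Sigma_i^\ell},\qquad x_i^\ell=\varphi(h_i^\ell).
$$

**LRT surrogate with binary neurons (LB),** for $\alpha>0$:
$$
h_i^\ell=\bar h_i^\ell+\sqrt{\Sigma_i^\ell}\,\xi_i^\ell,\qquad x_i^\ell=\varphi(h_i^\ell/\alpha).
$$

**LRT surrogate with tanh neurons (LT):**
$$
h_i^\ell=\bar h_i^\ell+\Bigl(\frac1N\sum_j\bigl(1-(M_{ij}^\ell)^2\bigr)(x_j^{\ell-1})^2\Bigr)^{1/2}\xi_i^\ell,\qquad x_i^\ell=\tanh h_i^\ell .
$$

Throughout,
$$
\rho_\alpha=\frac{2}{\pi(1+\alpha^2)},
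$$
and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ are the singular values of a matrix $A$. For (D) we write $J_L=\partial x^L/\partial x^0$. With $S_i=N(\alpha^2+\Sigma_i^\ell)$, the Jacobian of one layer of (D) is
$$
\frac{\partial x_i^\ell}{\partial x_j^{\ell-1}}
=\varphi'(h_i^\ell)\left(\frac{M_{ij}^\ell}{\sqrt{S_i}}+\frac{h_i^\ell\,(M_{ij}^\ell)^2x_j^{\ell-1}}{S_i}\right).\tag{1}
$$

### 2.2 The aligned initialisation

Let $H$ be a Hadamard matrix of order $n$, that is, a $\pm1$ matrix with $H^\top H=nI$. Let $m\le n$ and $N=mn$. Divide each layer into $m$ blocks of $n$ neurons.

For each $\ell\ge0$ and each block $u\le m$, form $H_u^\ell$ by multiplying the rows of $H$ by random signs and permuting its columns uniformly. For $v\le m$, let $w^\ell_{uv}\in\mathbb R^N$ equal column $v$ of $H_u^\ell$ on block $u$, and zero elsewhere. For each $\ell$, these $m^2$ vectors are orthogonal and have squared norm $n$.

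**Definition 1.** *The aligned initialisation with parameters $\sigma_m\in(0,1]$ and $\sigma_b\ge0$ is*
$$
M^\ell=\sigma_m\sum_{u,v\le m}\epsilon^\ell_{uv}\,w^\ell_{uv}\bigl(w^{\ell-1}_{v,\pi_v^\ell(u)}\bigr)^{\!\top},\qquad
b^\ell=\frac{\sigma_b}{\sqrt m}\sum_{u,v\le m}\epsilon^\ell_{uv}\zeta^\ell_{uv}\,w^\ell_{uv}.
$$
*The $\epsilon^\ell_{uv}$ are uniform signs, the $\zeta^\ell_{uv}$ are standard Gaussians, and the $\pi_v^\ell$ are uniform permutations of $\{1,\dots,m\}$. All random choices are independent.*

The term $(u,v)$ fills block $(u,v)$ of $M^\ell$, so every mean is $\pm\sigma_m$. The random signs make the means symmetric and pairwise independent, and each bias is $\mathcal N(0,\sigma_b^2)$.

Let $\mathcal W^\ell$ be the span of the $w^\ell_{uv}$, and let $P^\ell$ be the orthogonal projection onto it. Then
$$
M^\ell=\sigma_m n\,U^\ell,\qquad P^\ell_{ii}=m/n,\tag{2}
$$
where $U^\ell$ maps $\mathcal W^{\ell-1}$ isometrically onto $\mathcal W^\ell$ and vanishes on the orthogonal complement of $\mathcal W^{\ell-1}$. The relative rank is $m^2/N=m/n$.

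Sign matrices built from such rank-one blocks go back to Kharaghani (1985); see Nikiforov (2016) for sign matrices with equal nonzero singular values. Here we randomise them and chain them from layer to layer.

## 3 Signal propagation theory for the surrogates

### 3.1 Forward signal propagation

By the *wide limit* we mean $m,n\to\infty$ at fixed depth, with either $m/n\to\rho\in(0,1)$, or $m=n$ and $\rho=1$. Put
$$
t=1/\rho-1 .
$$
We follow two deterministic inputs, indexed by $a,b\in\{1,2\}$, for which $N^{-1}x_a^0\cdot x_b^0\to K^0_{ab}$ with $K^0_{aa}<1$.

The limit is described by a single neuron. Given a covariance $Q^\ell$, draw $(G_1,G_2)\sim\mathcal N(0,Q^\ell)$. Let $X_a$ be the output of a neuron of the surrogate with $\bar h=G_a$ and $\Sigma=1-\sigma_m^2K^{\ell-1}_{aa}$. Set
$$
K^\ell_{ab}=\mathbb EX_aX_b,\qquad f_a(g)=\mathbb E[X_a\mid G_a=g],\qquad \kappa_a^\ell=\mathbb Ef_a'(G_a).
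$$
For (LT) we always take $\sigma_m=1$, so that $X_a=\tanh G_a$.

**Theorem 1.** *Take (D), (LB), or (LT) with $\sigma_m=1$, under the aligned initialisation. In the wide limit, the empirical law of $(\bar h^\ell_{i,1},\bar h^\ell_{i,2})_{i\le N}$ converges in probability, weakly and with second moments, to $\mathcal N(0,Q^\ell)$. Also $N^{-1}x_a^\ell\cdot x_b^\ell\to K^\ell_{ab}$ in probability. Here $Q^1_{ab}=\sigma_m^2K^0_{ab}+\sigma_b^2$ and*
$$
Q^{\ell+1}_{ab}=\sigma_m^2\bigl(K^\ell_{ab}+t\,\kappa^\ell_a\kappa^\ell_b\,Q^\ell_{ab}\bigr)+\sigma_b^2.\tag{3}
$$

The proof is in Appendix A. At $t=0$, equation (3) is the mean field recursion for independent means. The new term comes from alignment. The linear part of a layer's output lies entirely in the subspace read by the next layer, whereas only a fraction $\rho$ of the remainder does.

From now on the inputs have equal norms, $K^0_{11}=K^0_{22}=p\in(0,1)$, and $c_0=K^0_{12}/p$. Let $q_\ell$ and $c_\ell$ be the limiting variance and correlation of the fields $h^\ell$. A prime on $q$, $c$, $s$ or $Q$ denotes the next layer. We use the usual definition of criticality.

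**Definition 2.** *A point $(\sigma_b^2,\sigma_m^2)$ with $\sigma_m\le1$ is critical if the variance map has a fixed point $q^*$ at which the covariance map fixes $q^*$ and has slope $\chi_1=1$ there.*

For $q^*>0$, this says that $c=1$ is a fixed point of the correlation map with slope one.

### 3.2 Signal propagation in the deterministic surrogate

Put
$$
s=\frac q{1+q},\qquad \tau=\rho_\alpha\sigma_m^2,\qquad \beta=\frac{\sigma_b^2}{1+\alpha^2},\qquad \Psi(s)=\arcsin s+ts .
$$
Since $\varphi(h)=\mathbb E\,\mathrm{sign}(h+\xi)$, the Gaussian arcsine formula gives $K_{12}=\frac2\pi\arcsin(cs)$. A Gaussian integral gives $\kappa_1\kappa_2Q_{12}=\frac2\pi cs$. The diagonal entries are the case $c=1$. Substituting into (3) and dividing by $\alpha^2+\Sigma$ gives
$$
s'=\frac{\tau\Psi(s)+\beta}{1+\tau ts+\beta},\qquad
c'=\frac{\tau\Psi(cs)+\beta}{\tau\Psi(s)+\beta}.\tag{4}
$$
At a fixed point $s\in[0,1)$,
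$$
\chi_1=\frac{\tau\Psi'(s)}{1+\tau ts+\beta}.\tag{5}
$$

#### 3.2.1 Critical initialisation: the rank threshold

**Theorem 2.** *Consider (D) with the aligned initialisation, in the wide limit.*

*(a) If $\rho=1$, every fixed point has $\chi_1\le\rho_\alpha\sigma_m^2\le2/\pi$.*

*(b) A critical point exists if and only if $\rho\le\rho_\alpha$. If $\rho=\rho_\alpha$, the only one is $(0,1)$.*

*(c) If $\rho<\rho_\alpha$, the critical points form the arc*
$$
\sigma_m^2=\frac1{\rho_\alpha F(s)},\qquad
\sigma_b^2=\frac{2\sigma_m^2}{\pi}\Bigl(\frac s{\sqrt{1-s^2}}-\arcsin s\Bigr),\qquad 0\le s\le s_{\max},
$$
*where*
$$
F(s)=\sqrt{\frac{1-s}{1+s}}+\arcsin s+t(1-s)
$$
*and $s_{\max}$ is the unique solution of $F=1/\rho_\alpha$ in $(0,1)$. Along the arc, $\sigma_m^2$ increases from $\rho/\rho_\alpha$ to $1$. For $s>0$ the variance fixed point is linearly stable.*

*Proof.* (a) For $t=0$, the fixed point equation is $(1+\beta)(1-s)=1-\tau\arcsin s$. Write $s=\cos\vartheta$ with $\vartheta\in(0,\pi/2]$. Then (5) becomes
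$$
\chi_1=\frac{\tau\tan(\vartheta/2)}{1-\tau\arcsin s}.
$$
The denominator is at least $2\vartheta/\pi$, because $\tau\le2/\pi$. Convexity gives $\tan(\vartheta/2)\le2\vartheta/\pi$. Hence $\chi_1\le\tau$.

(b, c) The equations $s'=s$ and $\chi_1=1$ are equivalent to
$$
\beta=\tau\bigl(s\Psi'(s)-\Psi(s)\bigr),\qquad \tau F(s)=1 .
$$
These are the stated formulae. They always give $\beta\ge0$, so the only constraint is $\sigma_m\le1$, which reads $F(s)\ge1/\rho_\alpha$. Now
$$
F(0)=\frac1\rho,\qquad F(1)=\frac\pi2\le\frac1{\rho_\alpha},\qquad
F'(s)=\frac{s}{(1+s)\sqrt{1-s^2}}-t .
$$
The derivative increases strictly from $-t$ to $+\infty$. So $F$ decreases to a minimum, which is at $0$ if $t=0$, and then increases. On the increasing part, $F(s)<\pi/2$ for $s<1$. The admissible set is therefore empty, $\{0\}$ or $[0,s_{\max}]$, according as $\rho$ is greater than, equal to or less than $\rho_\alpha$.

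At a critical point with $s>0$, the variance map has slope $1-\tau ts/(1+\tau ts+\beta)$, which lies in $(0,1)$. ∎

For $t=0$ and $\alpha=0$, the equation $\tau F=1$ reads $\sigma_m^{-2}=\mathbb E\varphi'^2+\mathbb E\varphi^2$. This is the equation in Claim 1 of Stamatescu et al. (2020). Part (a) shows that it has no solution with $\sigma_m\le1$ when $\varphi$ is the function produced by the Gaussian integration. The point $(0,1)$ would be critical for a nonlinearity with unit slope at the origin, such as tanh, but $\varphi'(0)^2=2/\pi$.

#### 3.2.2 Asymptotics in depth

In standard tanh-like networks, the critical point with $q^*=0$ preserves information about input correlations, and the Jacobian decays only polynomially (Roberts et al., 2022; Combette et al., 2026). The surrogate has analogous behaviour, even at the threshold rank.

**Theorem 3.** *Consider (D) with the aligned initialisation, in the wide limit, with $\rho\le\rho_\alpha$, $\sigma_b=0$ and $\sigma_m^2=\rho/\rho_\alpha$. Let $p\in(0,1)$.*

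*(a) As $\ell\to\infty$, $q_\ell\sim1/((1-\rho)\ell)$.*

*(b) The correlations $c_\ell$ converge. The limit, as a function of $c_0$, is an increasing bi-Lipschitz bijection of $[-1,1]$.*

*(c) There is $C=C(\alpha,\rho,p)$ with the following property. For fixed $L\ge2$ and $\delta\in(0,1)$, with probability tending to one, at least $(1-\delta)m^2$ singular values of $J_L$ at either input lie in $[L^{-C/\delta},L^C]$.*

*Proof.* Let $R(s)=\arcsin s-s$. Since $\tau=\rho$ and $\beta=0$, equation (4) becomes
$$
s'=\frac{s+\rho R(s)}{1+(1-\rho)s},\qquad c'=\frac{cs+\rho R(cs)}{s+\rho R(s)}.
$$
The Taylor coefficients of $R$ are nonnegative, so $R(s)\le(\pi/2-1)s^3$ on $[0,1]$. As $\rho\le2/\pi$, this gives $\rho R(s)\le(1-\rho)s^3$. Hence $0<s'<s$ on $(0,1)$, and $s_\ell$ decreases to zero. Also $1/s'-1/s\to1-\rho$ as $s\to0$. This proves (a).

Each correlation map fixes $0$ and $\pm1$. Its derivative is
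$$
\frac{1+\rho R'(cs_\ell)}{1+\rho R(s_\ell)/s_\ell}=\exp\bigl(O(s_\ell^2)\bigr),
$$
uniformly in $c$, because $s_\ell\le s_1<1$. In particular $|c'-c|=O(s_\ell^2)$. Since $\sum s_\ell^2<\infty$, the compositions converge uniformly, and their derivatives stay between two positive constants. This proves (b). Part (c) is proved in Appendix B. ∎

#### 3.2.3 Critical initialisation: arbitrary parameters

To compare with other initialisations we need a notion of criticality that does not rely on a mean field limit. We count the directions in which gradients neither vanish nor explode exponentially.

**Definition 3.** *The critical dimension $k_c(N)$ of (D) is the largest $k$ for which some parameters $(M^\ell,b^\ell)_{\ell\ge1}$ and some input give $L^{-1}\log\lambda_j(J_L)\to0$ for every $j\le k$.*

**Theorem 4.** *Consider (D) with any $\alpha\ge0$. There is a constant $C_\alpha$ for which the following hold.*

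*(a) For all $N$, $L$ and $2\le k\le N$, all means in $[-1,1]$, all biases and all $x^0\in(-1,1)^N$,*
$$
\Bigl(\prod_{j\le k}\lambda_j(J_L)\Bigr)^{2/k}\le\frac{6}{(1-\|x^0\|_\infty^2)^{3/2}}\left(\frac{\rho_\alpha N+C_\alpha}{k}\right)^{L}.
$$

*(b) Suppose $k=k(N)\to\infty$ and $\limsup k/N<1$. There are parameters and a number $\Lambda=(1-o(1))\rho_\alpha N/k$ such that, at $x^0=0$, we have $\lambda_j(J_L)^2=\Lambda^L$ for all $j\le k$ and all $L$.*

*(c) Consequently,*
$$
(\rho_\alpha-o(1))N\le k_c(N)\le\rho_\alpha N+C_\alpha .
$$

*Proof.* Part (a) is proved in Appendix C.

For (b), let $m=\lceil\sqrt k\rceil$, and let $n$ be the largest order of a Hadamard matrix with $n\le N/m$. There is a Hadamard matrix of order $r+1$ for every prime $r\equiv3\pmod4$ (Paley, 1933). The prime number theorem in arithmetic progressions therefore gives $n\sim N/m$, and so $n\ge m$ for large $N$.

Use any realisation of Definition 1 with $\sigma_b=0$ on $mn$ of the neurons, and set all remaining parameters to zero. At $x^0=0$, every $x^\ell$ vanishes and every $\Sigma_i^\ell$ equals one. By (1) and (2),
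$$
J_L=\Lambda^{L/2}\,U^L\cdots U^1,\qquad \Lambda=\rho_\alpha\sigma_m^2n^2/N .
$$
The product $U^L\cdots U^1$ has $m^2\ge k$ singular values equal to one, and the rest are zero. Taking $\sigma_m=1$ proves (b).

For the lower bound in (c), take $k=\lfloor(\rho_\alpha-\delta)N\rfloor$ with $\delta>0$ small. Then $\sigma_m=1$ gives $\Lambda>1$ for large $N$, so a smaller $\sigma_m$ gives $\Lambda=1$. The upper bound follows from (a), taking $C_\alpha\ge1$. ∎

Part (b) gives an exact isometry at the input zero. Theorem 3(c) shows that nearly as many singular values remain polynomial in the depth at inputs with coordinates of order one.

### 3.3 Critical initialisation: the LRT surrogates

In (LB), two copies of one input receive independent noise. At fixed $\rho$ the correlation $c=1$ is therefore never an exact fixed point, as in Claim 2 of Stamatescu et al. (2020). However, the next layer reads only a fraction $\rho$ of this noise.

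**Theorem 5.** *Consider (LB) with the aligned initialisation, in the wide limit, with $\sigma_m=1$, $\sigma_b=0$ and $\rho\le2/(\pi(2+\alpha^2))$. There is $C=C(\alpha,p)$ such that, for every $\ell\ge2$, the map $c_\ell\mapsto c_{\ell+1}$ satisfies*
$$
|c'-c|\le C\rho,\qquad\Bigl|\frac{dc'}{dc}-1\Bigr|\le C\sqrt\rho\qquad\text{on }[-1,1].
$$
*Moreover, $|c_\ell-c_0|\le C\rho\ell$ for every $\ell\ge2$.*

*Proof.* Write $Q=Q_{11}$, so that $q=Q+\Sigma$ and $Q_{12}=cq$. In this proof let $s=q/(\alpha^2+q)$. Gaussian integration gives
$$
K_{11}=\frac2\pi\arcsin s,\qquad K_{12}=\frac2\pi\arcsin(cs),\qquad\kappa^2=\frac{2}{\pi(\alpha^2+q)}.
$$
By (3),
$$
q'=1+t\kappa^2Q,\qquad c'q'=\frac2\pi\arcsin(cs)+t\kappa^2qc.\tag{6}
$$
Since $\kappa^2Q\le1$, we have $q'\le1/\rho$.

Since $K_{11}\ge\kappa^2Q$, we also have $Q'\ge\kappa^2Q/\rho$. Thus $Q\ge p$ implies
$$
Q'\ge\frac{2p}{\pi(2+\alpha^2)\rho}\ge p .
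$$
In the first layer $Q=p$. Therefore $q_\ell$ is of order $1/\rho$, uniformly in $\ell\ge2$.

For these layers $t\kappa^2=O(1)$. Hence $q'-t\kappa^2q=1-t\kappa^2\Sigma=O(1)$, and $t\kappa^2q/q'=1+O(\rho)$. The arcsine term of (6) contributes at most $1/q'=O(\rho)$ to $c'$. It contributes at most $1/(q'\sqrt{1-s})=O(\sqrt\rho)$ to the derivative. This proves the first two bounds.

In the first layer $Q_{12}=c_0Q$, so (6) gives $|c_2-c_0|\le2/q_2=O(\rho)$. Summing the increments completes the proof. ∎

Both conditions for criticality thus hold in the limit $\rho\to0$. The next result shows that a vanishing relative dimension is also necessary for the noise to become negligible.

Let $\theta\sim\mathcal N(0,I_d)$. Define $\mathcal E(N,L,d)$ to be the infimum of
$$
d^{-1}\,\mathbb E\|\hat\theta(x^L)-\theta\|^2
$$
over all (LB) networks with $\|b^\ell\|_\infty\le e^N$, all measurable encoders $\theta\mapsto x^0$, and all measurable decoders $\hat\theta$.

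**Theorem 6.** *For $\alpha>0$ there is $C=C(\alpha)$ such that, for all $L\ge2$ and $1\le d\le N$,*
$$
e^{-CN/d}\le\mathcal E(N,L,d)\le C\,\frac{Ld}{N}\log\frac{eN}{d}.
$$
*The upper bound is achieved with a clipped linear encoder and a linear decoder. In particular, at fixed $L\ge2$, the error tends to zero if and only if $d/N\to0$.*

The proof is in Appendix D. For tanh neurons, the isolated critical point of Claim 3 of Stamatescu et al. (2020) extends to every bias variance.

**Theorem 7.** *Consider (LT) with the aligned initialisation, in the wide limit. For every $\sigma_b^2\ge0$ there is $\rho\in(0,1]$ for which $(\sigma_b^2,1)$ is critical.*

*Proof.* Write $\phi=\tanh$, take expectations under $\mathcal N(0,q)$, and let $\kappa=\mathbb E\phi'>0$. With $\sigma_m=1$ there is no sampling noise, so $c=1$ is fixed. By (3), criticality means
$$
q=\mathbb E\phi^2+t\kappa^2q+\sigma_b^2,\qquad \mathbb E\phi'^2+t\kappa^2=1 .
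$$
For given $q$, the solution is $t=(1-\mathbb E\phi'^2)/\kappa^2\ge0$ and $\sigma_b^2=q\,\mathbb E\phi'^2-\mathbb E\phi^2$. The last expression is continuous in $q$, vanishes at $q=0$, and grows like $\sqrt q$. It therefore takes every nonnegative value. ∎

## 4 Discussion

The bound on the weight means limits the total squared gain of a layer of the deterministic surrogate to about $\rho_\alpha N$. Independent means spread this gain over all $N$ directions, which leaves the average gain below one. The aligned initialisation concentrates it on a subspace that is handed from layer to layer. Theorem 4 shows that nothing does asymptotically better.

Means close to $\pm1$ are not necessary for criticality. At relative rank $\rho\le\rho_\alpha$, the choice $\sigma_m^2=\rho/\rho_\alpha$ is critical, and this can be arbitrarily small.

The two surrogates for binary neurons differ in a quantitative way. The deterministic one can be critical in a positive fraction of the directions. The LRT can carry Gaussian signals accurately only in a vanishing fraction.

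These results concern signal propagation. We prove nothing about training and report no experiments. Theorems 1–3, 5 and 7 take the width to infinity before the depth, while the bounds in Theorems 4(a) and 6 hold at finite size. The two bounds in Theorem 6 locate the threshold but do not match in rate.

## A Derivation of the signal propagation equations

### A.1 Freezing the variance

All means have modulus $\sigma_m$, so $\Sigma_i^\ell=1-\sigma_m^2\|x^{\ell-1}\|^2/N$ for every $i$. It suffices to prove Theorem 1 for the *frozen* network, in which this quantity is replaced by the constant $1-\sigma_m^2K^{\ell-1}_{aa}>0$.

To see this, run both networks with the same randomness. The operator norm of $M^\ell/\sqrt N$ is $\sigma_m\sqrt{n/m}$, which is bounded. For $\Sigma$ near a positive constant, a neuron's output changes by at most $C|\Delta\bar h|+C(1+|\xi|)|\Delta\Sigma|$. Given the theorem for the frozen network, induction on $\ell$ shows that the fields and outputs of the two networks differ by $o(\sqrt N)$ in Euclidean norm, in probability.

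In the frozen network each $f_a$ is a fixed odd function, bounded together with its first two derivatives. For (D) and (LB) it is $g\mapsto\varphi(g/\sqrt{\alpha^2+\Sigma})$.

Below, fields and outputs take values in $\mathbb R^2$, with one coordinate for each input. The function $f=(f_1,f_2)$ acts coordinatewise.

### A.2 One block

Let $y_1,\dots,y_m\in\mathbb R^2$ be deterministic. Let $H$ be a Hadamard matrix with uniformly permuted columns, and let the $\epsilon_v$ be independent uniform signs. Put
$$
g_i=\frac1{\sqrt m}\sum_{v\le m}H_{iv}\epsilon_vy_v,\qquad
z_w=\frac{\sqrt m}{n}\sum_{i\le n}H_{iw}x_i\qquad(i,w\le n),
$$
where $x_i$ is the output of the frozen neuron with mean field $g_i$. Parseval's identity gives
$$
\frac1m\sum_{w\le n}z_wz_w^\top=\frac1n\sum_{i\le n}x_ix_i^\top.\tag{7}
$$

**Lemma.** *(i) For every real $r\ge2$,*
$$
\frac1m\sum_{v\le m}\mathbb E|z_v|^r\le C_r\Bigl(1+\frac1m\sum_v|y_v|^{2r}\Bigr).
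$$

*Suppose further that $m^{-1}\sum_v y_vy_v^\top\to Q$ and that $m^{-1}\sum_v|y_v|^4$ is bounded. Define $G$, $K$ and $\kappa$ from $Q$ as in Section 3.1. Then, in the wide limit:*

*(ii) $n^{-1}\sum_i\psi(g_i)\to\mathbb E\psi(G)$ in $L^1$, for every continuous $\psi$ of at most quadratic growth.*

*(iii) $m^{-1}\sum_{v\le m}\mathbb Ez_{v,a}z_{v,b}\to\rho K_{ab}+(1-\rho)\kappa_a\kappa_bQ_{ab}$.*

*Proof.* We first suppose that $x_i=f(g_i)$, and restore the sampling noise at the end.

(i) Fix $H$ and one of the two coordinates. Then $z_w$ is odd in $\epsilon$, so its mean is zero. By Taylor's formula, flipping $\epsilon_v$ changes it by
$$
\Delta_vz_w=-2\epsilon_vy_vT_{wv}+O(y_v^2/\sqrt m),\qquad T=\frac1nH^\top\mathrm{diag}(f'(g_i))H .
$$
Since $\|T\|\le\|f'\|_\infty$, the row and column sums of $(T_{wv}^2)$ are bounded. Put $\Gamma_w=\sum_v(\Delta_vz_w)^2$. Jensen's inequality gives
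$$
\Gamma_w^{r/2}\le C_r\sum_vT_{wv}^2|y_v|^r+\frac{C_r}m\sum_v|y_v|^{2r}.
$$
A function $Z$ of independent uniform signs satisfies
$$
\mathbb E|Z-\mathbb EZ|^r\le C_r\,\mathbb E\Bigl(\sum_v(\Delta_vZ)^2\Bigr)^{r/2}\qquad(r\ge2)
$$
(Boucheron et al., 2005, Theorem 2). Apply this to $z_w$ and average over $w\le m$.

(ii) Fix $H$. The pair $(g_i,g_j)$ is a sum of independent centred vectors whose fourth moments sum to $O(1/m)$. Each of $g_i$ and $g_j$ has covariance tending to $Q$. Their cross-covariance is $C_{ij}=m^{-1}\sum_vH_{iv}H_{jv}y_vy_v^\top$. Orthogonality of the columns of $H$ gives
$$
\frac1{n^2}\sum_{i,j}\|C_{ij}\|_F^2=\frac1{m^2}\sum_v|y_v|^4\to0 .
$$
By Lyapunov's central limit theorem, outside a set of $o(n^2)$ pairs, $(g_i,g_j)$ converges in law to two independent copies of $G$. For bounded $\psi$, the average therefore has the stated limiting mean and vanishing variance. The fourth moments of the $g_i$ are bounded, so truncation extends this to quadratic growth.

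(iii) If $m=n$, use (7) and (ii). Now let $\rho<1$. We remove the linear part of $f$, a device familiar from message passing (see Dudeja et al., 2022).

Put $e_a(g)=f_a(g)-\kappa_ag$, so that $\mathbb Ee_a'(G_a)=0$. Gaussian integration by parts gives
$$
\Omega_{ab}:=\mathbb E\,e_a(G_a)e_b(G_b)=K_{ab}-\kappa_a\kappa_bQ_{ab}.
$$
Let $\hat e_w=\frac{\sqrt m}n\sum_iH_{iw}e(g_i)$. For $w>m$ we have $\hat e_w=z_w$, because column $w$ is orthogonal to $g$. By Parseval's identity and (ii),
$$
\frac1n\sum_{w\le n}\mathbb E\,\hat e_w\hat e_w^\top\to\rho\,\Omega.\tag{8}
$$
We show that the columns $w\le m$ and the columns $w>m$ have the same limiting average in (8). Let $\hat e_w^{(v)}$ be $\hat e_w$ computed with $y_v$ replaced by zero. We use three facts.

First, coordinatewise,
$$
\hat e_v-\hat e_v^{(v)}=\epsilon_vy_v\,\frac1n\sum_ie'(g_i)+O(|y_v|^2/\sqrt m).
$$
The average of $e'(g_i)$ is bounded and tends to zero by (ii). Hence $m^{-1}\sum_v\mathbb E|\hat e_v-\hat e_v^{(v)}|^2\to0$.

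Second, $\hat e_v^{(v)}$ and $\hat e_w^{(v)}$ have the same law whenever $v\le m<w$. Indeed, exchanging columns $v$ and $w$ preserves the law of $H$, and it does not change the fields when $y_v=0$.

Third, Parseval's identity and the Lipschitz bound on $e$ give $\sum_w|\hat e_w-\hat e_w^{(v)}|^2\le C|y_v|^2$.

Now choose $v$ uniformly from $\{1,\dots,m\}$ and $w$ uniformly from $\{m+1,\dots,n\}$. Since $n-m\to\infty$, the three facts show that $\hat e_v$ and $\hat e_w$ are within $o(1)$ in $L^2$ of two vectors with the same law. Both are bounded in $L^2$ by (8). Their second moment matrices therefore differ by $o(1)$, and by (8) both tend to $\rho\Omega$. Subtracting the columns $w>m$ from (7) gives
$$
\frac1m\sum_{v\le m}\mathbb Ez_vz_v^\top\to K-(1-\rho)\Omega,
$$
which is (iii).

Finally, for (LB) write $x_i=f(g_i)+\eta_i$. Given $H$ and $\epsilon$, the $\eta_i$ are independent, centred and bounded. Their contribution to $z_v$ has bounded moments by Hoeffding's inequality, so (i) still holds. This contribution is conditionally centred, with conditional covariance
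$$
\frac mn\cdot\frac1n\sum_i\mathbb E[\eta_i\eta_i^\top\mid g_i].
$$
By (ii), this converges to $\rho\,(K-\mathbb Ef(G)f(G)^\top)$. Adding it to the limit already obtained for $f$ proves (iii). ∎

### A.3 Induction over layers

Define $z^\ell_{uv}=\frac{\sqrt m}{n}\langle w^\ell_{uv},x^\ell\rangle\in\mathbb R^2$. We prove by induction that
$$
\frac1{m^2}\sum_{u,v}\mathbb E|z^\ell_{uv}|^r=O(1)\ \text{ for all }r\ge2,\qquad
\frac1{m^2}\sum_{u,v}z_{uv}^\ell(z_{uv}^\ell)^\top\to Z^\ell\ \text{ in probability}.\tag{9}
$$
Here $Z^0=\rho K^0$, and $Z^\ell_{ab}=\rho K^\ell_{ab}+(1-\rho)\kappa^\ell_a\kappa^\ell_bQ^\ell_{ab}$ for $\ell\ge1$.

For $\ell=0$, the random row signs make each $z^0_{uv}$ a Rademacher sum with bounded variance, and hence with bounded moments. The expectation of the second average in (9) tends to $\rho K^0$. The contributions of the $m$ blocks are independent, and they are bounded by (7). This gives (9) for $\ell=0$.

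Assume (9) for $\ell-1$. Definition 1 gives
$$
\bar h^\ell=\frac1{\sqrt m}\sum_{u,v}\epsilon^\ell_{uv}\,y_{uv}\,w^\ell_{uv},\qquad
y_{uv}=\sigma_m\sqrt{\frac nm}\;z^{\ell-1}_{v,\pi_v^\ell(u)}+\sigma_b\zeta^\ell_{uv}(1,1)^\top .
$$
Fix $u$ and condition on the earlier layers. The vectors $y_{u1},\dots,y_{um}$ are then independent, and each $\pi_v^\ell(u)$ is uniform. By (9), the conditional mean of $m^{-1}\sum_vy_{uv,a}y_{uv,b}$ tends to
$$
\sigma_m^2Z^{\ell-1}_{ab}/\rho+\sigma_b^2=Q^\ell_{ab},
$$
and its expected conditional variance is $O(1/m)$. Also, $m^{-1}\sum_v\mathbb E|y_{uv}|^r$ is bounded for every $r$.

Now condition on all the $y_{uv}$. The blocks of layer $\ell$ are independent, and each has the form treated in the Lemma. Part (i) gives the moment bounds in (9).

Parts (ii) and (iii) hold along every deterministic sequence satisfying their hypotheses. Here the covariance converges in probability and the fourth moment average is tight, so they hold in probability for the conditional expectations. For bounded test functions, and for the second average in (9), the block contributions are bounded and identically distributed. Their average over blocks has conditional variance $O(1/m)$. This proves (9) for layer $\ell$, and the weak convergence of the empirical law of $\bar h^\ell$.

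The second moments converge because $N^{-1}\sum_i\bar h_i^\ell(\bar h_i^\ell)^\top=m^{-2}\sum_{u,v}y_{uv}y_{uv}^\top$. The overlaps of the bounded outputs converge to $K^\ell$, by weak convergence and the law of large numbers for the sampling noise. This proves Theorem 1. ∎

## B The Jacobian at the critical point

We prove Theorem 3(c). Since $(M^\ell_{ij})^2=\sigma_m^2$, the second term in (1) has rank at most one. The first term is $\gamma_\ell D_\ell U^\ell$, where
$$
D_\ell=\mathrm{diag}\bigl(e^{-(h_i^\ell)^2/2}\bigr),\qquad
\gamma_\ell^2=\frac{2\sigma_m^2n}{\pi m(\alpha^2+\Sigma^\ell)} .
$$
So $J_L$ differs by a matrix of rank at most $L$ from $(\prod_\ell\gamma_\ell)B$, where $B=D_LU^L\cdots D_1U^1$ is a contraction.

By Theorem 1, $\gamma_1$ converges to a constant that is at least one, and $\gamma_\ell^2\to(1-\rho\arcsin s_{\ell-1})^{-1}$ for $\ell\ge2$. Since $s_\ell=O(1/\ell)$, the product of the $\gamma_\ell$ lies in $[1/2,L^C]$ with probability tending to one.

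Let $k=m^2$. Let $a_1,\dots,a_k$ be an orthonormal eigenbasis of $P^\ell D_\ell P^\ell$ on $\mathcal W^\ell$. Jensen's inequality and (2) give
$$
\log\det\bigl(P^\ell D_\ell P^\ell|_{\mathcal W^\ell}\bigr)
=\sum_j\log\langle a_j,D_\ell a_j\rangle
\ge\mathrm{tr}(P^\ell\log D_\ell)
=-\frac k2\,\frac{\|h^\ell\|^2}{N}.
$$
The map $P^LB:\mathcal W^0\to\mathcal W^L$ is a product of these compressions and of isometries. Also $\lambda_j(B)\ge\lambda_j(P^LB)$. Hence, with probability tending to one,
$$
\sum_{j\le k}-\log\lambda_j(B)\le\frac k2\sum_{\ell\le L}\frac{\|h^\ell\|^2}{N}\le k\sum_{\ell\le L}q_\ell\le Ck\log L .
$$
Every term on the left is nonnegative. So at most $\delta k/2$ of these singular values are below $L^{-2C/\delta}$.

A perturbation of rank at most $L$ shifts the indices of singular values by at most $L$. As $2L\le\delta k/2$ eventually, the claim follows after enlarging $C$. ∎

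## C The Jacobian bound for arbitrary parameters

We prove Theorem 4(a). Perturbations are measured in the Fisher metric $\sum_j dx_j^2/(1-x_j^2)$ of the binary neurons. The constant $2/\pi$ enters as the classical maximum of the Fisher information in the sign of a Gaussian observation.

### C.1 Scalar estimates

Let
$$
\mathcal I(h)=\frac{\varphi'(h)^2}{1-\varphi(h)^2},\qquad\widetilde{\mathcal I}(h)=\Bigl(1+\frac{h^2}3\Bigr)\mathcal I(h).
$$
A centred square in the plane has no more standard Gaussian measure than the centred disc of the same area. This gives the inequality of Pólya (1949),
$$
1-\varphi(h)^2\ge e^{-2h^2/\pi}.\tag{10}
$$
We claim that, for an absolute constant $C_1$,
$$
\widetilde{\mathcal I}(h)\le\frac2\pi,\qquad\widetilde{\mathcal I}(h)\le C_1\sqrt{1-\varphi(h)^2}.\tag{11}
$$
The first bound follows from (10), from $\varphi'(h)^2=\frac2\pi e^{-h^2}$, and from $1-2/\pi>1/3$.

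For the second, the Gaussian tail estimate gives $1-\varphi(h)^2\ge c\,e^{-h^2/2}/(1+|h|)$. So $\widetilde{\mathcal I}/\sqrt{1-\varphi^2}$ is at most a polynomial in $|h|$ times $e^{-h^2/4}$.

### C.2 One layer

Write $\mu(A)=(\lambda_1(A)\cdots\lambda_k(A))^{2/k}$. This quantity is submultiplicative, being a power of the norm of the $k$th exterior power of $A$. The arithmetic–geometric mean inequality gives $\mu(A)\le\|A\|_F^2/k$.

Consider a layer with input $x$ and fields $h$. Put
$$
v_j=1-x_j^2,\qquad V=\sum_jv_j,\qquad \delta_{ij}=1-M_{ij}^2,\qquad
D_i=\sum_j\delta_{ij}x_j^2,\qquad G=\sum_i\widetilde{\mathcal I}(h_i).
$$
Then $S_i=\alpha^2N+V+D_i$. Multiply column $j$ of (1) by $\sqrt{v_j}$, and divide row $i$ by $\sqrt{1-\varphi(h_i)^2}$. The resulting matrix is
$$
A_{ij}=\sqrt{\mathcal I(h_i)\,v_j}\left(\frac{M_{ij}}{\sqrt{S_i}}+\frac{h_iM_{ij}^2x_j}{S_i}\right).
$$
Row $i$ has squared norm at most $\mathcal I(h_i)(V/S_i)(1+|h_i|/\sqrt{S_i})^2$. We have $V/S_i\le1/(1+\alpha^2)$, because $V\le N$. The Cauchy–Schwarz inequality gives $(1+|h|/\sqrt S)^2\le(1+h^2/3)(1+3/S)$. Therefore
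$$
\|A\|_F^2\le\frac{G}{1+\alpha^2}\Bigl(1+\frac3{\alpha^2N+V}\Bigr).\tag{12}
$$
If $\alpha>0$, then (11) and (12) give
$$
\mu(A)\le\frac{\rho_\alpha N+2/\alpha^2}{k}.\tag{13}
$$

Now let $\alpha=0$. The bound (12) is weak when the input neurons are saturated, since $V$ is then small. In that case the large gain is confined to one direction.

Substitute $M_{ij}^2=1-\delta_{ij}$ to write $A$ as a matrix of rank at most one plus
$$
A^0_{ij}=\sqrt{\mathcal I(h_i)\,v_j}\left(\frac{M_{ij}}{\sqrt{S_i}}-\frac{h_i\delta_{ij}x_j}{S_i}\right).
$$
Since $\sum_j\delta_{ij}^2x_j^2v_j\le D_iV\le S_i^2/4$, row $i$ of $A^0$ has squared norm at most $\mathcal I(h_i)(1+|h_i|/2)^2\le2\widetilde{\mathcal I}(h_i)$. Thus $\|A^0\|_F^2\le2G$. Interlacing gives $\lambda_{j+1}(A)\le\lambda_j(A^0)$, so
$$
\prod_{j=2}^k\lambda_j(A)^2\le\Bigl(\frac{2G}{k-1}\Bigr)^{k-1}\le\Bigl(\frac{4G}k\Bigr)^{k-1}.
$$
If $V\le1$, then (12) gives $\lambda_1(A)^2\le4G/V$. As $k\ge2$, we obtain
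$$
\mu(A)\le\frac{4G}{k}\Bigl(\frac kV\Bigr)^{1/k}\le\frac{6G}{k\sqrt V}.
$$
Using (12) directly when $V>1$, we have in both cases
$$
\mu(A)\le\frac{G\,\omega(V)}k,\qquad
\omega(V)=\begin{cases}1+3/V,&V>1,\\[2pt] 6/\sqrt V,&V\le1.\end{cases}\tag{14}
$$

### C.3 The product over layers

Let $A_\ell$ and $G_\ell$ be the above quantities for layer $\ell$, and let $V_\ell=\sum_i(1-(x_i^\ell)^2)$. Put $v_*=1-\|x^0\|_\infty^2$. The diagonal scalings cancel between consecutive layers. The last has norm at most one, and the first has norm $v_*^{-1/2}$. Hence
$$
\mu(J_L)\le v_*^{-1}\prod_{\ell=1}^L\mu(A_\ell).
$$
For $\alpha>0$, the theorem now follows from (13).

For $\alpha=0$, apply (14) and regroup the factors:
$$
\mu(J_L)\le\frac{\omega(V_0)}{v_*}\cdot\frac{G_L}{k}\prod_{\ell=1}^{L-1}\frac{G_\ell\,\omega(V_\ell)}k .
$$
Each pair $G_\ell,V_\ell$ now refers to the same neurons. By (11) and the Cauchy–Schwarz inequality,
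$$
G_\ell\le2N/\pi,\qquad G_\ell\le C_1\sqrt{NV_\ell}.
$$
There are three cases.

- If $V_\ell\le1$, then $G_\ell\,\omega(V_\ell)\le6C_1\sqrt N$.
- If $V_\ell>1$ and $G_\ell<N/2$, then $G_\ell\,\omega(V_\ell)\le N/2+3C_1\sqrt N$.
- If $V_\ell>1$ and $G_\ell\ge N/2$, then $G_\ell/V_\ell\le C_1^2N/G_\ell\le2C_1^2$, so $G_\ell\,\omega(V_\ell)\le2N/\pi+6C_1^2$.

Since $1/2<2/\pi$, each of these bounds is at most $2N/\pi+C_0$ for an absolute constant $C_0$. Finally, $V_0\ge v_*$ gives $\omega(V_0)\le6/\sqrt{v_*}$. This proves Theorem 4(a). ∎

## D Transmission through the LRT surrogate

We prove Theorem 6. Constants may depend on $\alpha$.

### D.1 Upper bound

The zero decoder has error one. We may therefore assume that $Ld/N$ is below a small constant.

Let $m=\lceil\sqrt d\rceil$, and let $n$ be the largest power of two with $n\le N/m$. A Hadamard matrix of order $n$ exists, and $\rho=m/n$ lies in $[d/N,8d/N]$. Fix a realisation of the aligned means with $\sigma_m=1$ on $mn$ of the neurons, and set the other means to zero. Then $M^\ell/\sqrt N=BU^\ell$, where $B=n/\sqrt N$ satisfies $1/(2\rho)\le B^2\le N$.

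Choose all biases independently and uniformly from $[-B,B]$. This is the classical use of dither to linearise a quantiser (Schuchman, 1964). We bound the error averaged over the biases, so some fixed choice of biases achieves the bound.

Given the preceding layers, the outputs $x_i^\ell$ are independent. Their means are $\psi_i((U^\ell x^{\ell-1})_i)$, where
$$
\psi_i(y)=\mathbb E\,\mathrm{clip}_{[-1,1]}(y+\nu_i),\qquad
\nu_i\sim\mathcal N\bigl(0,(\alpha^2+\Sigma_i^\ell)/B^2\bigr).
$$
Each $\psi_i$ is 1-Lipschitz. Since $(|\nu|-\frac12)_+\le\nu^2/2$,
$$
|\psi_i(y)-y|\le\mathbb E(|y+\nu_i|-1)_+\le(|y|-\tfrac12)_++C\rho.\tag{15}
$$

Let $\iota:\mathbb R^d\to\mathcal W^0$ be a linear isometry, and put $\delta^2=1/(16\log(1/\rho))$. Define
$$
y^0=\frac{\delta}{\sqrt\rho}\,\iota\theta,\qquad y^\ell=U^\ell y^{\ell-1}.
$$
By (2), every coordinate of $y^\ell$ is a centred Gaussian of variance at most $\delta^2$. Integrating the Gaussian tail gives
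$$
\mathbb E(|y_i^\ell|-\tfrac12)_+^2\le2\delta^2e^{-1/(8\delta^2)}\le\rho^2.\tag{16}
$$
Encode $\theta$ by clipping the coordinates of $y^0$ to $[-\frac12,\frac12]$. Let $e_\ell^2=N^{-1}\mathbb E\|P^\ell x^\ell-y^\ell\|^2$. By (16), $e_0\le\rho$.

Split $x^\ell$ into its conditional mean and a conditionally centred part. The projection of the centred part has expected squared norm at most $\mathrm{tr}\,P^\ell\le\rho N$. For the mean, we use (15), (16), the Lipschitz bound, and the identity
$$
\|U^\ell x^{\ell-1}-y^\ell\|=\|P^{\ell-1}x^{\ell-1}-y^{\ell-1}\|.
$$
Together these give
$$
e_\ell^2\le(e_{\ell-1}+C\rho)^2+\rho .
$$
By induction, $e_L\le C(L+1)\rho+\sqrt{L\rho}$, which is $O(\sqrt{L\rho})$.

The linear decoder $\hat\theta=(\sqrt\rho/\delta)\,\iota^\top(U^L\cdots U^1)^\top x^L$ has error per coordinate at most
$$
\frac{\rho N}{d\,\delta^2}\,e_L^2\le CL\rho\log\frac1\rho .
$$
This is the upper bound.

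### D.2 Lower bound

We show that $I(x^1;h^2)\le CN$ for every admissible network and every input distribution. The difficulty is that the sampling noise can be arbitrarily small when the neurons saturate.

Write $x=x^1$ and $M=M^2$ for the output of the first layer and the means of the second. Let $Y=\sqrt N(h^2-b^2)$, and put
$$
V=\sum_j(1-x_j^2),\qquad\Delta_i=\sum_j(1-M_{ij}^2),\qquad V_i=\sum_j(1-M_{ij}^2x_j^2),
$$
where the exponents in this display are squares. Given $x$, the $Y_i$ are independent with laws $\mathcal N((Mx)_i,V_i)$. Also $\max(V,\Delta_i)\le V_i\le V+\Delta_i$.

Let $T=\lfloor\log_2(N/V)\rfloor\ge0$ and $W_i=N2^{-T}+\Delta_i$. Then $V_i\le W_i\le3V_i$.

Given $x$, draw $\tilde x\in\{\pm1\}^N$ independently of $Y$, with independent coordinates of means $x_j$. Then
$$
\mathbb E\bigl[(M(x-\tilde x))_i^2\mid x\bigr]\le V\le W_i .
$$
The product law $\bigotimes_i\mathcal N((M\tilde x)_i,W_i)$ depends only on $(\tilde x,T)$. Conditional mutual information is at most the expected relative entropy to any such reference law, so
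$$
I(x;Y\mid\tilde x,T)\le\frac12\sum_i\mathbb E\left[\log\frac{W_i}{V_i}+\frac{V_i}{W_i}-1+\frac{(M(x-\tilde x))_i^2}{W_i}\right]\le\frac{1+\log3}2\,N .
$$

The entropy of $\tilde x$ is at most $N\log2$. For $T$, apply (10) to the first neuron of the first layer:
$$
V\ge\exp\Bigl(-\frac{2(h^1_1)^2}{\pi\alpha^2}\Bigr),\qquad
\mathbb E(h_1^1)^2\le(\sqrt N+e^N)^2+1 .
$$
Hence $\mathbb ET\le e^{CN}$. A nonnegative integer variable has entropy at most $1+\log(1+\mathbb ET)$, which here is $O(N)$. Adding the two entropies to the conditional information gives $I(x;Y)\le CN$.

For $L\ge2$, the data processing inequality gives $I(\theta;\hat\theta)\le CN$. The Gaussian rate–distortion bound states that
$$
d^{-1}\,\mathbb E\|\hat\theta-\theta\|^2\ge\exp\bigl(-2I(\theta;\hat\theta)/d\bigr)
$$
(Cover & Thomas, 2006, Chapter 10). This proves the lower bound. ∎
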